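# The Minimax Price of Markovian Contexts for Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Buyukkalayci, Hanna and Fragouli recently studied linear bandits whose action sets follow a Markov chain with geometric mixing rate $\beta$. When the stationary distribution is unknown, they proved regret $O\big(d\sqrt{T\log T/(1-\beta)}\big)$. We determine the minimax expected regret of this problem up to universal constants. For dimension $d\ge2$, horizon $T\ge d^2$ and mixing time $\tau\le T$, it is

$$
\Theta\left(d\sqrt{T+\tau\,\log\frac{eT}{\tau}\,\log\frac{eT}{d^2}}\right).
$$

One algorithm, which knows nothing about the chain, attains this rate for every $\tau$. The lower bound holds even when the transition kernel is known. Thus the single-context rate $d\sqrt T$, with no logarithmic factor, persists until the mixing time is within logarithmic factors of the horizon. This includes i.i.d. contexts from an unknown distribution, where it was open whether a factor $\sqrt{\log T}$ is necessary. We also prove a high-probability bound, of order $d\sqrt T+\sqrt{dT\log T}$ when $\tau\le T/\log^3T$.

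## 1 Introduction

In a contextual linear bandit, the learner chooses from a set of feature vectors that changes between rounds. The cost of this change is understood at two extremes. A fixed action set has minimax regret of order $d\sqrt T$ [20]. Arbitrary action sets cost a further factor $\sqrt{\log T}$ at long horizons [7, 15]. Markovian contexts lie between the two. For them, Buyukkalayci, Hanna and Fragouli [5] reduce the problem to a single-context bandit with delayed feedback. Their bound contains both the logarithm and the square root of the mixing time.

In this work, we find the dependence on the mixing time $\tau$ over its whole range. Up to constants, the learner pays the single-context regret for $T$ rounds, plus the arbitrary-context regret for

$$
H=\tau\log(eT/\tau)
$$

rounds. The quantity $H$ is the order of the longest run without a restart when a chain restarts about once every $\tau$ steps.

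The main difficulty is in the upper bound. The usual elliptical potential argument loses a logarithm. It also charges each newly revealed direction at a confidence radius set by the full dimension. We instead use an exploration rule whose cost is a sum over directions. We compare it with an offline ellipsoid-covering problem that depends only on the contexts and the true parameter. That problem is symmetric in the contexts, so exchangeability shows that the $k$-th block of about $\tau$ rounds reveals only $O(d/k)$ new directions on average.

The resulting bound is tight whether or not the stationary distribution is known. The algorithm needs neither a delay nor an estimate of the mixing time.

## 2 Related Work

For a fixed action set, the lower bound $\Omega(d\sqrt T)$ is classical [18]. Matching upper bounds without logarithms were proved for ellipsoids by Zhang, Hadiji and Combes [21], and for all compact sets by Wang [20]. For changing action sets, OFUL has regret $O(d\sqrt T\log T)$ [1]. Li, Wang and Zhou [15] proved a lower bound $\Omega(d\sqrt{T\log T})$ for long horizons, and Li et al. [14] matched it up to iterated logarithms. For bounded rewards, SquareCB.Lin with the online Newton step has expected regret $O(d\sqrt{T\log T})$ [7]. Removing the factor $(1-\beta)^{-1/2}$ in expectation is therefore not new by itself. Our question is when one can go below $d\sqrt{T\log T}$, and by how much.

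For i.i.d. contexts, Hanna, Yang and Fragouli [10] obtained $O(d\sqrt{T\log T})$ by reduction to a single context. They noted that it is not known whether this rate is necessary. When the distribution is known, their reduction can be combined with [20] to remove the logarithm. When it is unknown, their estimate of the surrogate action set contributes a logarithm of its own. The closest work to ours is the Markovian extension [5], whose model we use. It also shows that, for a known stationary distribution, the expected cost of the reduction is additive in the delay. It gives no regret lower bound.

Several of our ingredients come from elsewhere. Choosing a distribution by maximizing estimated reward plus a design criterion follows Foster et al. [7], who use the log-determinant and build on Abe and Long [2]. Trace-power criteria go back to Kiefer [13], and our estimator is a matrix-weighted form of the online Newton step [11]. Bounding leverage by symmetry appears in Cohen et al. [6] and in backwards analysis [19]. We use Nummelin splitting [17] and the classical link between uniform mixing and minorization [3, 16].

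Our lower bound combines the geometrically growing scales of [15] with the trade-off between regret and information on a ball [18]. We express that trade-off through a van Trees argument [8], as was done for fixed action sets in [9]. The chain we use is the standard winning-streak chain [4].

To our knowledge, the cube-root exploration rule, the comparison with offline covers, and the minimax rate are new.

## 3 Setup and Notation

Let $[n]=\{1,\dots,n\}$ and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. We write $\|x\|_W^2=x^\top Wx$. The symbols $\preceq$, $\|\cdot\|_F$ and $M^+$ denote the semidefinite order, the Frobenius norm and the pseudoinverse. The letters $c,C$ denote positive universal constants that may change between lines.

In round $t\in[T]$, the learner sees a nonempty compact context $\mathcal A_t\subseteq\mathbb B$, chooses $a_t\in\mathcal A_t$, and receives

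$$
r_t=\langle a_t,\theta_\star\rangle+\eta_t,
$$

where $\theta_\star\in\mathbb B$ is unknown. With $\mathcal F_t=\sigma(\mathcal A_1,a_1,r_1,\dots,\mathcal A_t,a_t)$, the noise satisfies $\mathbb E[e^{\mu\eta_t}\mid\mathcal F_t]\le e^{\mu^2/2}$ for all real $\mu$. We write $\mathbb E_t$ for expectation given the past and $\mathcal A_t$, before $a_t$ is drawn. The gaps and the regret are

$$
\Delta_{\mathcal A}(a)=\max_{b\in\mathcal A}\langle b-a,\theta_\star\rangle,\qquad
\Delta_t=\Delta_{\mathcal A_t},\qquad
R_T=\sum_{t=1}^T\Delta_t(a_t).
$$

The contexts form an exogenous Markov chain on the nonempty compact subsets of $\mathbb B$, equipped with the Hausdorff metric. The chain has kernel $P$, stationary distribution $\pi$ and an arbitrary initial distribution.

**Definition 3.1 (Mixing time).** Let $t_{\rm mix}$ be the least $t\ge1$ with $\sup_x\mathrm{TV}(P^t(x,\cdot),\pi)\le1/4$. For $\tau\in[T]$, the chain is *$\tau$-mixing* if $\min\{t_{\rm mix},T\}\le\tau$.

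For $\tau<T$, submultiplicativity gives

$$
\sup_x\mathrm{TV}(P^t(x,\cdot),\pi)\le2^{-\lfloor t/\tau\rfloor}.\tag{1}
$$

The assumption in [5] is $\mathrm{TV}(P^t(x,\cdot),\pi)\le C_{\rm mix}\beta^t$. Taking $C_{\rm mix}\ge1$, it implies $t_{\rm mix}\le\lceil\log(4C_{\rm mix})/(1-\beta)\rceil$.

Throughout, we assume $T\ge d^2$ and set

$$
L=\log(eT/d^2),\qquad H=\tau\log(eT/\tau).
$$

Then $L\ge1$ and $\tau\le H\le T$.

## 4 Known Stationary Distribution

We begin with a lower bound for a learner that knows the chain. The contexts are centered balls. On a ball, information about the direction of $\theta_\star$ must be paid for in regret, and a larger ball gives more information per unit of regret.

**Proposition 4.1.** *Let $d\ge2$, let $\theta_\star$ be uniform on the unit sphere, and let the noise be independent standard Gaussian. Suppose $\mathcal A_t=c_t\mathbb B$ for deterministic $c_t\in(0,1]$. For any algorithm, put $\bar\Delta_t=\mathbb E\Delta_t(a_t)$ and $J_t=\sum_{u<t}c_u\bar\Delta_u$. Then, with the convention $1/0=\infty$,*

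$$
\bar\Delta_t\ge c_t\min\left\{\frac12,\frac{d^2}{64J_t}\right\}.
$$

*Proof sketch.* The Fisher information tangent to the sphere is at most $2J_t$. Integration by parts on the sphere turns this into a bound on the angle between $a_t$ and $\theta_\star$. See Appendix A.1. ∎

**Theorem 4.2.** *For every $d\ge2$, $T\ge d^2$ and $\tau\in[T]$, there is a finite $\tau$-mixing chain such that, under standard Gaussian noise, every algorithm satisfies*

$$
\sup_{\theta_\star\in\mathbb B}\mathbb ER_T\ge c\,d\sqrt{T+HL}.
$$

*This holds even if the algorithm is given $P$, $\pi$ and the whole context sequence in advance. The chain satisfies the assumption of [5] with $C_{\rm mix}=1$ and $\beta=4^{-1/\tau}$.*

*Proof sketch.* The radius grows geometrically and is reset with probability about $1/\tau$ per round. With constant probability, some run without a reset lasts for order $H$ rounds. We arrange for the radius to double order $L$ times in such a run. By Proposition 4.1, the doublings cost order $d\sqrt{H/L}$ each on average. See Appendix A.2. ∎

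## 5 Unknown Stationary Distribution

We now match this bound without any knowledge of the chain. Algorithm 1 maintains an estimate $\hat\theta_t$ and a precision matrix $W_t$. It explores by rewarding the cube root of each eigenvalue of the whitened design matrix. It then weights the observation so that the precision increases by a matrix $N_t$ that dominates each available action, up to a factor depending on the action's gap.

---

**Algorithm 1: Cube-root exploration**

**Input:** horizon $T$ and a parameter $\kappa\in[1,\sqrt T/d]$, with default $\kappa=1$.

**Initialize:** $\lambda=\kappa d\sqrt T$, $W_1=\lambda I$, $\hat\theta_1=0$.

**For** $t=1,\dots,T$:

1. For a finitely supported distribution $p$ on $\mathcal A_t$, define
$$B_t(p)=\Big(\kappa^{-1}W_t^{-1/2}\,\mathbb E_{a\sim p}[aa^\top]\,W_t^{-1/2}\Big)^{1/3}.$$
2. Choose $p_t$ to maximize $\mathbb E_{a\sim p}\langle a,\hat\theta_t\rangle+3\kappa\operatorname{tr}B_t(p)$, and put $B_t=B_t(p_t)$.
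3. Play $a_t\sim p_t$ and observe $r_t$.
4. Set
$$N_t=W_t^{1/2}B_t^2W_t^{1/2},\qquad h_t=\kappa^{-1}W_t^{1/2}B_t^+W_t^{-1/2}a_t,\qquad W_{t+1}=W_t+N_t.$$
5. Let $\hat\theta_{t+1}$ be the projection onto $\mathbb B$, in the norm $\|\cdot\|_{W_{t+1}}$, of
$$\hat\theta_t+\big(r_t-\langle a_t,\hat\theta_t\rangle\big)W_{t+1}^{-1}h_t.$$

---

Step 2 is a concave maximization. Its objective is a continuous function of the first two moments of $p$, which range over a compact set. Hence a maximizer exists, and we select one by a fixed measurable rule.

**Theorem 5.1.** *On every $\tau$-mixing instance, Algorithm 1 satisfies*

$$
\mathbb ER_T\le C\kappa\,d\sqrt{T+HL}.
$$

*Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
R_T\le C\left(\kappa\,d\sqrt{T+H_\delta L}+\frac{\sqrt T\log(e/\delta)}{\kappa}\right),
\qquad H_\delta=\min\{T,\ \tau\log^2(eT/\delta)\}.
$$

The proof, in Appendix B, rests on four lemmas.

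1. The optimality condition for $p_t$ bounds the regret by an exploration cost $\kappa\sum_t\operatorname{tr}B_t$ and an estimation error (Lemma B.1).
2. The estimation error is controlled by the exploration cost (Lemma B.2).
3. On every sample path, the exploration cost is controlled by the leverages of blocks of contexts in an offline covering problem (Lemma B.3).
4. Under mixing, the $k$-th block has expected leverage $O(d/k)$ (Lemma B.4).

Only the last step uses the Markov assumption.

## 6 Implications

Theorem 4.2 and Theorem 5.1 with $\kappa=1$ together give the following.

**Corollary 6.1.** *For $d\ge2$, $T\ge d^2$ and $\tau\in[T]$, the minimax expected regret over $\tau$-mixing instances is*

$$
\Theta\left(d\sqrt{T+\tau\log(eT/\tau)\log(eT/d^2)}\right),
$$

*whether or not the learner knows the chain.*

### 6.1 When Contexts Are Free

The rate equals $d\sqrt T$ up to constants exactly when $HL=O(T)$. This is equivalent to

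$$
\tau=O\left(\frac{T}{L\log(eL)}\right).
$$

For fixed $d$, the threshold is $T/(\log T\log\log T)$. Taking $\tau=1$ shows that i.i.d. contexts from an unknown distribution have minimax expected regret $\Theta(d\sqrt T)$. This answers the question raised in [10].

### 6.2 High-Probability Regret

The main theorem of [5] is stated at confidence $1-1/T$. At that level, Theorem 5.1 with $\kappa=\sqrt{1+\log(eT)/d}$ gives

$$
R_T\le C\sqrt{d\,(d+\log T)\big(T+\tau\log^3(eT)\big)}.
$$

If this $\kappa$ exceeds $\sqrt T/d$, the same bound follows for any algorithm from $R_T\le2T$.

For fixed $C_{\rm mix}$, this is never larger in order than $d\sqrt{T\log T/(1-\beta)}$. For $\tau\le T/\log^3T$, it is $O(d\sqrt T+\sqrt{dT\log T})$, with no dependence on mixing.

We claim optimality only for the expected regret. Also, Algorithm 1 is not a black-box reduction, so the misspecification and corruption corollaries of [5] do not transfer automatically.

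## A Full Proofs for the Lower Bound

### A.1 Proof of Proposition 4.1

For a unit vector $\theta$, put $\Pi_\theta=I-\theta\theta^\top$. Every $a\in c_u\mathbb B$ satisfies

$$
\|\Pi_\theta a\|^2\le c_u^2-\langle a,\theta\rangle^2\le2c_u\big(c_u-\langle a,\theta\rangle\big).\tag{2}
$$

Relative to its law under the parameter $0$, the history up to and including $a_t$ has density

$$
f(\theta)=\exp\sum_{u<t}\Big(r_u\langle a_u,\theta\rangle-\tfrac12\langle a_u,\theta\rangle^2\Big).
$$

Its gradient is $f(\theta)\zeta(\theta)$, where $\zeta(\theta)=\sum_{u<t}(r_u-\langle a_u,\theta\rangle)a_u$.

Fix the history and let $v=a_t/c_t$. The tangent field $\Pi_\theta v$ has divergence $-(d-1)\langle\theta,v\rangle$ on the sphere. The divergence theorem therefore gives

$$
(d-1)\int f(\theta)\langle\theta,v\rangle\,d\theta=\int f(\theta)\langle\Pi_\theta\zeta(\theta),\Pi_\theta v\rangle\,d\theta.
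$$

Average over the history, and put $y=\bar\Delta_t/c_t=1-\mathbb E\langle\theta_\star,v\rangle$. Since $\zeta(\theta_\star)=\sum_{u<t}\eta_ua_u$, orthogonality of martingale increments and (2) give

$$
\mathbb E\|\Pi_{\theta_\star}\zeta(\theta_\star)\|^2\le2J_t,\qquad
\mathbb E\|\Pi_{\theta_\star}v\|^2\le2y.
$$

By Cauchy–Schwarz, $(d-1)(1-y)\le2\sqrt{yJ_t}$. If $y<1/2$, this forces $J_t>0$ and $y\ge(d-1)^2/(16J_t)\ge d^2/(64J_t)$. ∎

### A.2 Proof of Theorem 4.2

It suffices to bound the regret averaged over the prior of Proposition 4.1.

**The case $HL\le64T$.** Use the one-state chain $\mathcal A_t=\mathbb B$, and let $G=\sum_t\bar\Delta_t$. Since $J_t\le G$, we have $G\ge T\min\{1/2,\,d^2/(64G)\}$. As $T\ge d^2$, this gives $G\ge d\sqrt T/8$, which suffices.

**The chain for $HL>64T$.** Here $L>64$, because $H\le T$. Put $k=\lfloor L/4\rfloor$ and $n=\lfloor H/L\rfloor$. From $T=d^2e^{L-1}$ and $e^{L/2}\ge L^2/8$, we get $H/L>64T/L^2\ge2d^2e^{L/2}$. Hence

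$$
k\ge\frac L8,\qquad n\ge\frac H{2L}\ge4^kd^2,\qquad kn\le\frac H4.\tag{3}
$$

State $i\in[kn]$ is the ball of radius $2^{i/n-k}$. The chain starts at state $1$ and is independent of the parameter and the noise. From state $i$, it advances to $\min\{i+1,kn\}$ with probability $\beta=4^{-1/\tau}$, and otherwise resets to $1$. Coupling the resets shows that its distance from stationarity after $t$ steps is at most $\beta^t$. So it is $\tau$-mixing.

**The top state is reached.** Let $w=eT/\tau$, so that $H=\tau\log w$. The number of disjoint windows of $kn$ rounds that fit in $[T]$ is

$$
\left\lfloor\frac T{kn}\right\rfloor\ge\frac{2T}H=\frac{2w}{e\log w}\ge\sqrt w.
$$

Independently for each window, all transitions inside it are advances with probability at least $\beta^{H/4}\ge w^{-1/2}$. Such a window ends at state $kn$. Thus state $kn$ is reached with probability at least $1-1/e$.

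**Regret along such a path.** Condition on a context path that reaches state $kn$. Proposition 4.1 applies to this deterministic sequence, even if the learner knows it.

For $j\in[k]$, let $E_j$ be the set of rounds at which the largest state visited so far lies in $((j-1)n,jn]$. All radii in $E_j$ are at most $2^{j-k}$. The first visits to these $n$ states lie in $E_j$ and have radius at least $2^{j-k-1}$. Define

$$
G_j=\sum_{i\le j}2^{i-j}\sum_{t\in E_i}\bar\Delta_t.
$$

For $t\in E_j$, we have $J_t\le2^{j-k}G_j$. Summing Proposition 4.1 over the first visits gives

$$
G_j\ge\min\left\{\frac{n2^{j-k}}4,\ \frac{nd^2}{128G_j}\right\}.
$$

By (3), $2^{-k}\ge d/\sqrt n$, so $G_j\ge d\sqrt n/12$. Also $\sum_jG_j\le2\sum_t\bar\Delta_t$. The conditional regret is therefore at least $kd\sqrt n/24\ge c\,d\sqrt{HL}$.

Regret is nonnegative on all other paths, and $HL>64T$. The theorem follows. ∎

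## B Full Proofs for the Regret Bound of Algorithm 1

We first fix notation and state the four lemmas. Their proofs follow in the subsections. Put

$$
z_t=\hat\theta_t-\theta_\star,\qquad s_t=\operatorname{tr}B_t,\qquad g_t=\operatorname{tr}B_t^2,\qquad q_t=\|z_t\|_{N_t}^2,\qquad \rho_t=3\kappa s_t+q_t,
$$

$$
S=\sum_{t\le T}s_t,\qquad Q=\sum_{t\le T}q_t,\qquad Y=\lambda+\sum_{t\le T}\rho_t=\lambda+3\kappa S+Q.
$$

**Covers.** A pair $(N,\rho)$ with $N\succeq0$ and $\rho\ge0$ *covers* a context $\mathcal A$ if

$$
aa^\top\preceq(\Delta_{\mathcal A}(a)+\rho)N\qquad\text{for all }a\in\mathcal A.
$$

Equivalently, each $a\in\mathcal A$ equals $N^{1/2}y$ for some $y$ with $\|y\|^2\le\Delta_{\mathcal A}(a)+\rho$.

**Leverage.** A *block* is a tuple of $m$ contexts. Given a finite list of blocks and $\gamma>0$, choose a cover $(N_u^\circ,\rho_u^\circ)$ of each context in the list so as to minimize

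$$
\gamma\log\det U+\sum_u\rho_u^\circ,\qquad U=\lambda I+\sum_uN_u^\circ.\tag{4}
$$

The pair $(I,1)$ covers every context, the constraints are closed, and the objective is continuous and coercive. So the minimizers form a nonempty compact set.

The *share* of a block is the sum of $\ell_u=\operatorname{tr}(U^{-1}N_u^\circ)$ over its contexts. Its *$\gamma$-leverage* in the list is its least share over all minimizers. Two properties are immediate:

- Permuting the blocks permutes their leverages.
- The leverages sum to at most $d$, because $\lambda\operatorname{tr}U^{-1}+\sum_u\ell_u=d$.

Leverage is Borel measurable. Indeed, it is the limit as $n\to\infty$ of $\min(\text{share}+n\cdot\text{objective})-n\min(\text{objective})$, and both minima are lower semicontinuous in the contexts.

For $m\in[T]$, let $K=\lceil T/m\rceil$ and $Z_k=(\mathcal A_{(k-1)m+1},\dots,\mathcal A_{km})$ for $k\in[K]$. If needed, continue the chain past $T$ to fill the last block. Set

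$$
\gamma_k=\kappa\sqrt T\,(k/K)^{1/4}.
$$

Let $x_k$ be the least $\gamma_k$-leverage of $Z_k$ over the lists $(Z_j)_{j\in J\cup\{k\}}$ with $J\subseteq[k-1]$. For fixed $\theta_\star$, this is a function of the contexts alone.

**Lemma B.1.** *The following hold on every sample path.*

*(a) The pair $(2N_t,\rho_t)$ covers $\mathcal A_t$, and $\mathbb E_t\Delta_t(a_t)\le\rho_t$.*

*(b) We have $\kappa s_t\le1$, $\sum_tg_t\le4dL$ and $S\le2d\sqrt{TL}$.*

*(c) We have $\mathbb E_t[h_ta_t^\top]=N_t$, $\mathbb E_t[h_th_t^\top]=\kappa^{-1}W_t^{1/2}B_tW_t^{1/2}$ and $\|h_t\|_{W_t^{-1}}^2\le3/\kappa^2$.*

**Lemma B.2.** *We have $\mathbb EQ\le\lambda+5\,\mathbb ES$. For $1\le\iota\le\kappa\sqrt T$, with probability at least $1-2e^{-\iota}$,*

$$
Q\le2\lambda+48S+1032\,\iota\sqrt T/\kappa.
$$

**Lemma B.3.** *Let $m\in[T]$, $\alpha>0$ and $c_0=2\cdot10^6$. Define*

$$
w_k=\frac m\alpha+c_0\sqrt T\Big(\frac kK\Big)^{1/4},\qquad
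D=4\alpha dL+\sum_{k=1}^K\min\Big\{\frac{md}\alpha,\ w_kx_k\Big\}.
$$

*On every sample path, $\kappa S\le Y/200+\kappa D$.*

**Lemma B.4.** *Suppose the chain is $\tau$-mixing and $m\le T$.*

*(a) If $m=2\tau$, then $\mathbb Ex_k\le8d/k$ for every $k$.*

*(b) Let $\iota\ge1$ and $m=\tau\lceil\log_2(Te^\iota)\rceil$. For any deterministic $M>0$ and $w_k\ge0$, with probability at least $1-3e^{-\iota}$,*

$$
\sum_{k=1}^K\min\{M,w_kx_k\}\le8d\sum_{k=1}^K\frac{w_k}k+4M\iota.
$$

### B.1 Proof of Lemma B.1

Drop the index $t$. Write $\tilde a=W^{-1/2}a$ and $M=\mathbb E_p[\tilde a\tilde a^\top]=\kappa B^3$. Let $\hat\Delta$ denote the gap under $\hat\theta$. Fix $a\in\mathcal A$, and replace $p$ by its mixture with the point mass at $a$, with weight $\epsilon$ on the latter. This changes $M$ to $M_\epsilon=(1-\epsilon)M+\epsilon\tilde a\tilde a^\top$.

First, $\tilde a$ lies in the range of $M$. Otherwise $M+\tilde a\tilde a^\top$ has larger rank than $M$. For $\epsilon\le1/2$, we have both $M_\epsilon\succeq(1-\epsilon)M$ and $M_\epsilon\succeq\epsilon(M+\tilde a\tilde a^\top)$. The new eigenvalue then adds $\Omega(\epsilon^{1/3})$ to the objective, while the other terms lose $O(\epsilon)$. This contradicts optimality.

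We may therefore differentiate at $\epsilon=0$ on the range of $M$. Optimality gives

$$
\|B^+\tilde a\|^2\le\hat\Delta(a)+\kappa s-\mathbb E_p\hat\Delta.\tag{5}
$$

**(a)** Let $\hat a$ and $a^\star$ be optimal actions for $\hat\theta$ and $\theta_\star$. Taking $a=\hat a$ in (5) gives $\mathbb E_p\hat\Delta\le\kappa s$. For every $a$, (5) also gives $aa^\top\preceq(\hat\Delta(a)+\kappa s)N$, and so

$$
|\langle a,z\rangle|\le\sqrt{(\hat\Delta(a)+\kappa s)q}\le\tfrac12\big(\hat\Delta(a)+\kappa s+q\big).
$$

It follows that

$$
\Delta(a)=\hat\Delta(a)-\hat\Delta(a^\star)+\langle a-a^\star,z\rangle\le\tfrac32\hat\Delta(a)+\kappa s+q.
$$

Averaging over $p$ gives $\mathbb E_p\Delta\le\rho$. In the other direction,

$$
\hat\Delta(a)\le\Delta(a)+\langle\hat a-a,z\rangle\le\Delta(a)+\tfrac12\hat\Delta(a)+\kappa s+q.
$$

Hence $\hat\Delta(a)+\kappa s\le2(\Delta(a)+\rho)$, so $(2N,\rho)$ is a cover.

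**(b)** Since $W\succeq\lambda I$, we have $\operatorname{tr}B^3\le1/(\kappa\lambda)$. By Hölder's inequality,

$$
\kappa s\le\kappa d^{2/3}(\kappa\lambda)^{-1/3}=(\kappa d/\sqrt T)^{1/3}\le1.
$$

In particular $B\preceq I$. The inequality $b^2\le1/T+\sqrt T\,b^3$, valid for $b\ge0$, gives

$$
N_t\preceq W_t/T+\sqrt T\,\mathbb E_{p_t}[aa^\top].
$$

Taking traces and iterating yields $\operatorname{tr}W_{T+1}\le e(d\lambda+T^{3/2})$. Therefore

$$
\sum_tg_t\le2\sum_t\log\det(I+B_t^2)=2\log\frac{\det W_{T+1}}{\lambda^d}\le2d\log\big(e(1+T/d^2)\big)\le4dL.
$$

Since $s_t\le\sqrt{dg_t}$, Cauchy–Schwarz gives $S\le2d\sqrt{TL}$.

**(c)** The two identities follow from $M=\kappa B^3$. Finally, $\|h\|_{W^{-1}}^2=\kappa^{-2}\|B^+\tilde a\|^2\le3/\kappa^2$, by (5), $\hat\Delta\le2$ and $\kappa s\le1$. ∎

### B.2 Proof of Lemma B.2

Put

$$
\Phi_t=\|z_t\|_{W_t}^2,\qquad \xi_t=\eta_t-\langle a_t,z_t\rangle,\qquad v_t=\langle z_t,h_t\rangle,\qquad \omega_t=\|h_t\|_{W_t^{-1}}^2.
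$$

By Lemma B.1(c), $\psi_t=v_t\xi_t+q_t$ satisfies $\mathbb E_t\psi_t=0$. The same lemma and Cauchy–Schwarz give

$$
\omega_t\le3,\qquad \mathbb E_t\omega_t\le s_t,\qquad |v_t|\le\frac{\sqrt{3\Phi_t}}\kappa,\qquad \mathbb E_tv_t^2\le\frac{\sqrt{\Phi_tq_t}}\kappa.\tag{6}
$$

Projection does not increase the distance to $\theta_\star$. Expanding the square and using $W_{t+1}\succeq W_t$ yields $\Phi_{t+1}\le\Phi_t+q_t+2v_t\xi_t+\omega_t\xi_t^2$. Since $\Phi_1\le\lambda$, summation gives

$$
\Phi_{t+1}+\sum_{u\le t}q_u\le\lambda+2\sum_{u\le t}\psi_u+\sum_{u\le t}\omega_u\xi_u^2.\tag{7}
$$

As $|\langle a_t,z_t\rangle|\le2$, we have $\mathbb E[\xi_t^2\mid\mathcal F_t]\le5$. Taking expectations in (7) proves the first claim.

**The quadratic sum.** Sub-Gaussianity implies $\mathbb E[e^{y\eta_t^2}\mid\mathcal F_t]\le(1-2y)^{-1/2}\le e^{2y}$ for $0\le y\le1/4$. Since $\xi_t^2\le2\eta_t^2+8$,

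$$
\mathbb E_te^{\omega_t\xi_t^2/36}\le\mathbb E_te^{\omega_t/3}\le1+\tfrac23s_t\le e^{2s_t/3}.
$$

Apply Markov's inequality to the associated supermartingale. With probability at least $1-e^{-\iota}$,

$$
\sum_{t\le T}\omega_t\xi_t^2\le24S+36\iota.\tag{8}
$$

**The martingale sum.** Let $\chi_t=\mathbf 1\{\Phi_t\le1200T\}$ and $\mu=\kappa/(240\sqrt T)$. If $\chi_t=1$, then $|\mu v_t|\le1/4$ by (6). Using $e^y\le1+y+y^2$ for $|y|\le1$, we then get

$$
\mathbb E[e^{\mu v_t\xi_t}\mid\mathcal F_t]\le e^{-\mu v_t\langle a_t,z_t\rangle+\mu^2v_t^2/2}\le1-\mu v_t\langle a_t,z_t\rangle+6\mu^2v_t^2.
$$

Averaging over $a_t$ gives $\mathbb E_te^{\mu\chi_t\psi_t}\le\exp(6\mu^2\sqrt{\Phi_tq_t}/\kappa)$. Now use the maximal inequality for nonnegative supermartingales, together with $2\sqrt{\Phi_uq_u/T}\le\Phi_u/T+q_u$. With probability at least $1-e^{-\iota}$, for all $t\le T$,

$$
2\sum_{u\le t}\chi_u\psi_u\le\frac1{40}\sum_{u\le t}\Big(\frac{\Phi_u}T+q_u\Big)+\frac{480\,\iota\sqrt T}\kappa.\tag{9}
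$$

**Removing the truncation.** Assume (8) and (9). Let $\Psi_n$ be the maximum of the left side of (7) over $0\le t\le n$. If $\chi_1=\dots=\chi_n=1$, then $\kappa\le\sqrt T$ gives

$$
\Psi_n\le\lambda+\Psi_n/20+24S+516\,\iota\sqrt T/\kappa.
$$

Hence $\Psi_n\le2\lambda+48S+1032\,\iota\sqrt T/\kappa$. Each of $\lambda$, $S$ and $\iota\sqrt T/\kappa$ is at most $T$, so $\Psi_n\le1082T$ and $\chi_{n+1}=1$. Since $\chi_1=1$, induction proves the bound for $\Psi_T\ge Q$. ∎

### B.3 Proof of Lemma B.3

We use two standard facts about the decreasingly ordered singular values of square matrices [12, Section 3.3]. First, if $G-G'$ has rank at most $j$, then $\sigma_{i+j}(G)\le\sigma_i(G')$. Second, Horn's product inequality and Hölder's inequality give

$$
\sum_i\sigma_i(G_1G_2G_3)^{2/3}\le\sum_i\big(\sigma_i(G_1)\sigma_i(G_2)\sigma_i(G_3)\big)^{2/3}\le\big(\|G_1\|_F^2\|G_2\|_F^2\|G_3\|_F^2\big)^{1/3}.\tag{10}
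$$

Fix $k$ and write $\gamma=\gamma_k$. Take a list and a minimizer of (4) that attain $x_k$. Let $\mathcal I$ be the set of rounds in $Z_k$, and let $\mathcal I_0$ be the set of rounds in the other blocks of the list. Thus $x_k=\sum_{u\in\mathcal I}\ell_u$, and $\mathcal I_0$ precedes $\mathcal I$.

**Step 1: optimality of the offline covers.** Let $u\in\mathcal I_0\cup\mathcal I$. Suppose $V\succeq0$ and $\rho\ge0$ satisfy $a^\top Va\le\Delta_u(a)+\rho$ on $\mathcal A_u$. We claim that

$$
\rho_u^\circ+\gamma\operatorname{tr}(U^{-1}N_u^\circ VN_u^\circ)\le\gamma\ell_u+\rho.\tag{11}
$$

Put $F=(N_u^\circ)^{1/2}$. For $0\le\epsilon<1$, define

$$
\Gamma_\epsilon=(1-\epsilon)I+\epsilon FVF,\qquad N(\epsilon)=F\Gamma_\epsilon^{-1}F,\qquad \rho(\epsilon)=(1-\epsilon)\rho_u^\circ+\epsilon\rho.
$$

Write $a\in\mathcal A_u$ as $Fy$ with $\|y\|^2\le\Delta_u(a)+\rho_u^\circ$. Then $y^\top\Gamma_\epsilon y\le\Delta_u(a)+\rho(\epsilon)$, so $yy^\top\preceq(\Delta_u(a)+\rho(\epsilon))\Gamma_\epsilon^{-1}$. Multiplying by $F$ on both sides shows that $(N(\epsilon),\rho(\epsilon))$ covers $\mathcal A_u$.

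This feasible path starts at the minimizer, and $N'(0)=N_u^\circ-N_u^\circ VN_u^\circ$. The derivative of (4) along it is nonnegative at zero, which is (11). Taking $V=0$ and $\rho=0$ gives

$$
\rho_u^\circ\le\gamma\ell_u.\tag{12}
$$

**Step 2: comparison with the algorithm's precision.** Fix $t\in\mathcal I$ with $t\le T$. For $u\in\mathcal I_0$, let $\bar N_u=2N_u+(\lambda/T)I$. By Lemma B.1(a), inequality (11) applies with $V=\bar N_u^{-1}$ and $\rho=\rho_u$. Also $\lambda I+\sum_{u\in\mathcal I_0}\bar N_u\preceq2W_t$.

Put $U_0=\lambda I+\sum_{u\in\mathcal I_0}N_u^\circ$. The matrix

$$
\begin{pmatrix}\lambda I&\lambda I\\ \lambda I&\lambda I\end{pmatrix}+\sum_{u\in\mathcal I_0}\begin{pmatrix}\bar N_u&N_u^\circ\\ N_u^\circ&N_u^\circ\bar N_u^{-1}N_u^\circ\end{pmatrix}
$$

is a sum of positive semidefinite matrices. Taking its Schur complement gives

$$
U_0(2W_t)^{-1}U_0\preceq\lambda I+\sum_{u\in\mathcal I_0}N_u^\circ\bar N_u^{-1}N_u^\circ.
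$$

Take the trace against $U^{-1}$, and use (11) and $d\gamma\le\lambda$:

$$
\|W_t^{-1/2}U_0U^{-1/2}\|_F^2\le2\Big(\lambda\operatorname{tr}U^{-1}+\sum_{u\in\mathcal I_0}\big(\ell_u+\rho_u/\gamma\big)\Big)\le2\Big(d+\frac{Y-\lambda}\gamma\Big)\le\frac{2Y}\gamma.
$$

Let $X=U^{-1/2}(U-U_0)U^{-1/2}$, so that $0\preceq X\preceq I$ and $\operatorname{tr}X=x_k$. Let $\Pi$ project onto the eigenspaces of $X$ with eigenvalue at most $1/2$. Then $j=\operatorname{rank}(I-\Pi)\le2x_k$ and $\Pi\preceq4(I-X)^2$. Since $U^{1/2}(I-X)=U_0U^{-1/2}$, we obtain

$$
\|W_t^{-1/2}U^{1/2}\Pi\|_F^2\le8Y/\gamma.\tag{13}
$$

**Step 3: the cost of one round.** Write each action in the support of $p_t$ as $a=(N_t^\circ)^{1/2}y(a)$, with $\|y(a)\|^2\le\Delta_t(a)+\rho_t^\circ$. Let $\Omega=\mathbb E_{p_t}[y(a)y(a)^\top]$. Lemma B.1(a) and (12) give $\operatorname{tr}\Omega\le\rho_t+\gamma\ell_t$. Define

$$
G=W_t^{-1/2}(N_t^\circ)^{1/2}\Omega^{1/2},\qquad
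G'=\big(W_t^{-1/2}U^{1/2}\Pi\big)\big(U^{-1/2}(N_t^\circ)^{1/2}\big)\Omega^{1/2}.
$$

Then $GG^\top=\kappa B_t^3$, and $G-G'$ has rank at most $j$. The middle factor of $G'$ has squared Frobenius norm $\ell_t$.

Let $b_1\ge\dots\ge b_d$ be the eigenvalues of $B_t$. The largest $j$ satisfy

$$
\sum_{i\le j}b_i\le\sqrt{jg_t}\le\alpha g_t+x_k/\alpha.
$$

For the others, the rank inequality, (10) and (13) give

$$
\kappa\sum_{i>j}b_i=\kappa^{2/3}\sum_{i>j}\sigma_i(G)^{2/3}\le\kappa^{2/3}\sum_i\sigma_i(G')^{2/3}\le2\left(\frac{\kappa^2Y}{\gamma^2}\cdot(\rho_t+\gamma\ell_t)\cdot\gamma\ell_t\right)^{1/3}.
$$

Let $\varepsilon=10^{-3}$. By the arithmetic–geometric mean inequality, $2(y_1y_2y_3)^{1/3}\le\varepsilon y_1+\varepsilon y_2+\varepsilon^{-2}y_3$ for nonnegative $y_i$. Hence

$$
\kappa s_t\le\kappa\alpha g_t+\varepsilon\Big(\frac{\kappa^2Y}{\gamma_k^2}+\rho_t\Big)+\frac{\kappa x_k}\alpha+c_0\gamma_k\ell_t.\tag{14}
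$$

From $s_t\le\sqrt{dg_t}$, we also have

$$
\kappa s_t\le\kappa\alpha g_t+\kappa d/\alpha.\tag{15}
$$

**Step 4: summation.** Over block $k$, the last two terms of (14) sum to at most $\kappa w_kx_k$. The last term of (15) sums to at most $\kappa md/\alpha$. In each block, use the inequality for which this quantity is smaller.

For the remaining terms, we have $\sum_tg_t\le4dL$ and $\sum_t\rho_t\le Y$. Since $mK\le2T$, we also have

$$
\sum_{k=1}^K\frac{m\kappa^2}{\gamma_k^2}=\frac mT\sum_{k=1}^K\sqrt{K/k}\le\frac{2mK}T\le4.
$$

Thus $\kappa S\le5\varepsilon Y+\kappa D=Y/200+\kappa D$. ∎

### B.4 Proof of Lemma B.4

In both parts $2\tau\le m\le T$, so $\tau<T$ and $t_{\rm mix}\le\tau$.

**(a)** We first derive a minorization. Let $f(x,y)$ be the minimum of $1$ and the density of the part of $P^\tau(x,\cdot)$ that is absolutely continuous with respect to $\pi$. The state space is Polish, so $f$ can be taken jointly measurable. Then

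$$
P^\tau(x,dy)\ge f(x,y)\pi(dy),\qquad \int f(x,y)\pi(dy)\ge\tfrac34.
$$

Put $\bar f(y)=\int f(x',y)\pi(dx')$. Since $0\le f\le1$ and $\mathrm{TV}(P^\tau(x,\cdot),\pi)\le1/4$,

$$
P^{2\tau}(x,dy)\ge\Big(\int f(x',y)P^\tau(x,dx')\Big)\pi(dy)\ge\big(\bar f(y)-\tfrac14\big)_+\pi(dy).
$$

The last measure does not depend on $x$ and has mass at least $1/2$. Hence there is a probability measure $\nu$ with $P^m(x,\cdot)\ge\nu/2$ for all $x$. The same bound then holds for $P^{m+1}$.

Fix $k$. List the blocks with the same parity as $k$, up to $Z_k$, as $Z_1',\dots,Z_n'$, where $n=\lceil k/2\rceil$. They form a Markov chain. Its kernel dominates $\tilde\nu/2$, where $\tilde\nu$ is the law of a block started from $\nu$.

We may therefore generate this chain using independent fair coins at steps $2,\dots,n$. On heads, the next block is a fresh draw from $\tilde\nu$. On tails, it is drawn from the residual kernel. Let $\mathsf h\sim\mathrm{Bin}(n-1,1/2)$ be the number of heads. If $\mathsf h=0$, use $x_k\le d$.

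Otherwise, condition on $\mathsf h$ and on the position $i_0$ of the first head. The heads divide $Z_{i_0}',\dots,Z_n'$ into $\mathsf h$ runs. Their lengths are uniform over the compositions of $n-i_0+1$ into $\mathsf h$ positive parts. Given the lengths, the runs are independent, and the law of each depends only on its length. So the runs are exchangeable.

In the list $(Z_{i_0}',\dots,Z_n')$, the $\gamma_k$-leverages are permutation equivariant and sum to at most $d$. The total leverage of the last run therefore has conditional mean at most $d/\mathsf h$. That run contains $Z_k$, so its total leverage is at least $x_k$. Consequently

$$
\mathbb Ex_k\le d\,\mathbb E\frac1{\max\{\mathsf h,1\}}\le2d\,\mathbb E\frac1{\mathsf h+1}\le\frac{4d}n\le\frac{8d}k.
$$

**(b)** The blocks $Z_1$ and $Z_2$ contribute at most $2M$. For $k\ge3$, (1) shows that the law of $Z_k$, given the earlier blocks of its parity, is within $e^{-\iota}/T$ in total variation of the stationary block law. Replace these conditional laws one at a time. Each of the two parity sequences can then be treated as i.i.d., at a total cost of at most $e^{-\iota}$ in probability.

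Consider one such i.i.d. sequence $Z_1',Z_2',\dots$, with original indices $k_i\ge3$. Note that $i\ge k_i/4$. Let $y_i$ be the $\gamma_{k_i}$-leverage of $Z_i'$ in $(Z_1',\dots,Z_i')$. Evaluated on the original blocks, this quantity is at least $x_{k_i}$. Put $\phi_i=\min\{1,w_{k_i}y_i/M\}$.

Let $\mathcal G_i$ be the $\sigma$-algebra of events invariant under permutations of the first $i$ blocks. By symmetry, $\mathbb E[y_i\mid\mathcal G_i]\le d/i$. Hence

$$
\mathbb E[e^{\phi_i}\mid\mathcal G_i]\le1+2\,\mathbb E[\phi_i\mid\mathcal G_i]\le\exp\Big(\frac{8d\,w_{k_i}}{Mk_i}\Big).
$$

Every $\phi_j$ with $j>i$ is $\mathcal G_i$-measurable. Conditioning successively on $\mathcal G_1,\mathcal G_2,\dots$ therefore gives

$$
\mathbb E\exp\sum_i\phi_i\le\exp\Big(\frac{8d}M\sum_i\frac{w_{k_i}}{k_i}\Big).
$$

By Markov's inequality, $M\sum_i\phi_i\le8d\sum_iw_{k_i}/k_i+M\iota$ with probability at least $1-e^{-\iota}$. Adding the two parities and using $2M\le2M\iota$ completes the proof. ∎

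### B.5 Proof of Theorem 5.1

The weights of Lemma B.3 satisfy

$$
\sum_{k=1}^K\frac{w_k}k\le\frac m\alpha\log(eK)+4c_0\sqrt T.\tag{16}
$$

**Expected regret.** Lemmas B.1 and B.2 give

$$
\mathbb ER_T\le\mathbb EY\le2\lambda+8\kappa\,\mathbb ES<\infty.
$$

If $2\tau>T$, then $H\ge T/2$, and the claim follows from $S\le2d\sqrt{TL}$.

Otherwise take $m=2\tau$, so that $K\le T/\tau$. Lemma B.3 gives $\mathbb EY\le2\lambda+\mathbb EY/25+8\kappa\,\mathbb ED$. By Lemma B.4(a) and (16),

$$
\mathbb ED\le4\alpha dL+16dH/\alpha+32c_0d\sqrt T.
$$

Choosing $\alpha=\sqrt{H/L}$ and recalling that $\lambda=\kappa d\sqrt T$ yields $\mathbb ER_T\le C\kappa d\sqrt{T+HL}$.

**High-probability regret.** Put $\iota=\log(6/\delta)$. If $\iota>\kappa\sqrt T$, the claim follows from $R_T\le2T$. So assume $\iota\le\kappa\sqrt T$.

Since $\Delta_t(a_t)\in[0,2]$, Lemma B.1(a) gives $\mathbb E_te^{\Delta_t(a_t)/2}\le1+\rho_t\le e^{\rho_t}$. Hence $R_T\le2Y+2\iota$ with probability at least $1-e^{-\iota}$. By Lemma B.2, with probability at least $1-2e^{-\iota}$,

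$$
Y\le3\lambda+51\kappa S+1032\,\iota\sqrt T/\kappa.\tag{17}
$$

On these two events, $S\le2d\sqrt{TL}$ and $\kappa\le\sqrt T$ give

$$
R_T\le C\big(\kappa d\sqrt{TL}+\iota\sqrt T/\kappa\big).\tag{18}
$$

Let $m=\tau\lceil\log_2(6T/\delta)\rceil$. If $m>T$, then $H_\delta\ge cT$, and (18) suffices.

Otherwise, Lemma B.3 and (17) give $Y\le C(\lambda+\kappa D+\iota\sqrt T/\kappa)$. Apply Lemma B.4(b) with $M=md/\alpha$, and use (16). With probability at least $1-3e^{-\iota}$,

$$
D\le C\left(\alpha dL+\frac{d\tau\log^2(eT/\delta)}\alpha+d\sqrt T\right).
$$

Choosing $\alpha=\sqrt{\tau/L}\,\log(eT/\delta)$ yields

$$
R_T\le C\left(\kappa d\sqrt{T+\tau L\log^2(eT/\delta)}+\iota\sqrt T/\kappa\right).\tag{19}
$$

The total failure probability is at most $6e^{-\iota}=\delta$. Taking the smaller of (18) and (19) proves the theorem. ∎
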